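# The Efficiency of Social Distancing Games with Equity Constraints: How a Bound on Inequality Limits the Cost of an Epidemic

Claude

*Autonomous unpublished manuscript*

**Summary.** Kordonis, Lagos and Papavassilopoulos introduced an SIR social distancing game in which a continuum of players share a bound on the variance of their costs, and they observed numerically that the bound can be beneficial. We prove that such a bound can sustain approximately optimal behavior. We allow any number of vulnerability types, and assume constant actions, a common removal rate and no homophily. Without the constraint, even the best Nash equilibrium can be arbitrarily worse than the social optimum. In contrast, every instance has a variance bound and a generalized Nash equilibrium whose mean cost exceeds the optimum by at most nine times the utility of full social activity. There is also a bound and an equilibrium within a factor $1+54/\min(\rho,1-\rho)$ of the optimum, where $\rho\in(0,1)$ is the ratio of the smallest to the largest action. Neither guarantee depends on the vulnerabilities, the transmission and removal rates, the initial prevalence or the horizon. If the vulnerabilities are sufficiently dispersed, a weaker guarantee covers all the equilibria under the chosen bound. Finally, the factor must diverge as $\rho\to1$, and a badly chosen bound can enlarge the epidemic and harm everyone.

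## 1 Introduction

A person who limits her contacts during an epidemic bears the whole cost of doing so, while much of the benefit goes to others. The mismatch is greatest when the disease is mild for most people and dangerous for a few. Games built on the compartmental model of Kermack and McKendrick [1] are a standard way to study the resulting behavior [2, 3].

Much of this literature concerns the inefficiency of equilibria. Cho [4] and Kim and Ghim [5] compute it numerically for dynamic SIR games. Bouveret and Mandel [6] bound it for SI epidemics on networks. Brown et al. [7] show, in a location choice game, that stable selfish equilibria have bounded inefficiency while altruistic ones do not.

Motivated by the evidence for inequality aversion [8], Kordonis, Lagos and Papavassilopoulos [9] proposed another description of pro-social behavior. Their players minimize their own costs but respect a shared bound on the variance of the costs. They defined and characterized a Generalized Nash Equilibrium (GNE) for this non-convex constraint. In a numerical example, the constraint slowed the epidemic and helped both the vulnerable and the non-vulnerable players.

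This leaves open how much of the efficiency loss an equity constraint can remove. There is reason for doubt, since the variance ignores the level of the costs and can be reduced by harming the better off. In routing, fairness constraints are usually imposed on a planner, and so can only lower efficiency [10, 11]. Ray and Ueda [12] showed that egalitarianism can improve incentives in joint production, but there the output is redistributed. Here no transfers are available.

In this work we compare the best pair of a variance bound and a GNE with the social optimum. That is, we study a price of stability [13]. The model extends Examples 1 and 3 of [9] to any number of types. Actions are constant and lie in $[\rho,1]$, the removal rate is common, and there is no homophily. Let $W^*$ be the optimal mean cost, measured in units of the utility of full social activity. We prove the following.

* For every $\rho$, there are instances with bounded $W^*$ in which all Nash equilibria have arbitrarily large cost (Proposition 1).
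* Every instance has a bound and a GNE of cost at most $W^*+9$, with a guarantee for each type separately (Theorem 1).
* Every instance has a bound and a GNE of cost at most $(1+54/\min(\rho,1-\rho))W^*$ (Theorem 2).
* No factor independent of $\rho$ is possible (Proposition 3), and the benefits observed in [9] do not occur for every instance and bound (Proposition 2).

To our knowledge, these are the first efficiency guarantees for the equilibrium notion of [9]. The bound depends on the instance, and it is not restrictive when a Nash equilibrium is already good enough.

The proofs use an asymmetry of the constraint. A player whose cost is below average tends to raise the variance when she lowers her cost, so the constraint can hold her at a cautious action. As in Stackelberg routing [14], part of the population can then compensate for the selfishness of the rest. The difficulty is that a deviation also changes the epidemic, and a larger epidemic may reduce inequality. We construct equilibria at which this does not happen.

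Section 2 presents the model and Section 3 its Nash equilibria. Section 4 contains the main results, and Section 5 shows their limits. The longer proofs are in the Appendix.

## 2 Mathematical Model

There are $N$ types of players. Type $j$ has mass $n_j>0$ and vulnerability $G_j>0$, with $\sum_j n_j=1$. We write $\bar G=\sum_j n_jG_j$.

Each player chooses an activity level $u\in U=[\rho,1]$, where $0<\rho<1$, and keeps it up to a horizon $T\in(0,\infty]$. A *profile* $\mu=(\mu_1,\dots,\mu_N)$ consists of a probability measure on $U$ for each type. Profiles carry the weak topology. The symbols $\mathbb E$, $\operatorname{Var}$ and $\operatorname{Cov}$ refer to the type and action of a randomly drawn player. The mean activity is $\bar u=\mathbb E[u]$, and the mean distancing is $x=x(\mu)=1-\bar u$.

The probabilities that a player using $u$ is susceptible or infected satisfy

$$\dot S_u=-ruS_uI^f,\qquad \dot I_u=ruS_uI^f-\alpha I_u,\qquad I^f=\mathbb E[uI_u],$$

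with $r,\alpha>0$, $I_u(0)=I_0\in(0,1)$ and $S_u(0)=1-I_0$. Put

$$z_\mu(t)=r\int_0^tI^f(\tau)\,d\tau,\qquad F=F(\mu)=z_\mu(T),\qquad P(y)=1-(1-I_0)e^{-y}.$$

A player using $u$ is infected by time $T$ with probability $P(uF)$. Since $P$ is concave and positive,

$$P(uy)\ge uP(y)\quad(0\le u\le 1),\qquad P(y)\ge yP'(y).\tag{1}$$

The cost of a player of type $j$ is

$$J_j(u,\mu)=G_jP(uF)+1-u\sigma,\qquad \sigma=1-sx,\tag{2}$$

where $s\in[0,1]$. The social utility $u\sigma$ equals $1$ when everyone is fully active, so $1-u\sigma\in[0,1]$ is the loss from distancing. We usually omit the argument $\mu$. The mean cost is

$$W(\mu)=\mathbb E[J]=\mathbb E[GP(uF)]+x+sx(1-x).\tag{3}$$

**Remark 1.** For $s=1$ the social utility is $u\bar u$. This is the model of [9] with $\alpha_1=\alpha_2$ and $s_{jk}$ equal to a constant times $n_k$. We have only rescaled the actions and costs and added a common constant to the costs. Examples 1 and 3 of [9] are of this form, with $\rho=5/8$ and rescaled $r/\alpha=1.6$.

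The *lockdown* $\mu^L$ is the profile in which everyone plays $\rho$. We write $F^L=F(\mu^L)$.

**Lemma 1.** *The function $F$ is continuous and positive, and it has the following properties.*

*(i) If a mass $\varepsilon$ of players of type $j$ switches from $\mu_j$ to $\nu$, then $dF/d\varepsilon=\int\eta\,d(\nu-\mu_j)$ at $\varepsilon=0$. Here $\eta=\eta(u,\mu)$ is jointly continuous and strictly increasing in $u$.*

*(ii) There is $c>0$, depending only on $\rho,r,\alpha,I_0,T$, such that $P(\rho F)-P(\rho F^L)\ge c(\bar u-\rho)$ for every profile.*

*(iii) If $x(\mu)\ge2x(\mu')$, then $z_\mu(t)\le z_{\mu'}(t)$ for all $t$.*

*Proof:* See Appendix A. $\square$

By continuity and compactness, $W$ attains a minimum $W^*>0$. We fix an optimal profile $\mu^*$ and write $F^*=F(\mu^*)$ and $x^*=x(\mu^*)$.

## 3 Nash Equilibrium

A profile is a Nash equilibrium if each $\mu_j$ is supported on minimizers of $J_j(\cdot,\mu)$. One always exists [15]. As observed in [9], $J_j$ is strictly concave in $u$, so its minimizers lie in $\{\rho,1\}$. Define

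$$\hat G=\frac{\sigma(1-\rho)}{P(F)-P(\rho F)}.$$

The unique best response is $\rho$ if $G_j>\hat G$, and it is $1$ if $G_j<\hat G$. By (1),

$$\hat G\ge \sigma/P(F)>\sigma\ge\rho.\tag{4}$$

**Proposition 1.** *Fix $\rho$, $s$ and $R=r/\alpha\in(1,\rho^{-2})$, and let $T=\infty$. There are two-type instances with $W^*\le1+(1-R\rho^2)^{-1}$ in which every Nash equilibrium has arbitrarily large mean cost.*

*Proof:* Choose $n_1<1$ with $n_1R>1$. Let $G_1=\rho$, $G_2=\Lambda>1$ and $I_0=1/\Lambda$. For $T=\infty$ we have $F=R\,\mathbb E[uP(uF)]$ (Appendix A).

By (4), type 1 plays $1$ in every Nash equilibrium. Hence $F$ is at least the positive root $f$ of $f=n_1R(1-e^{-f})$. It follows that $W\ge n_2\Lambda(1-e^{-\rho f})$, which tends to infinity with $\Lambda$.

Under the lockdown, $P(\rho F^L)\le I_0+\rho F^L=I_0+R\rho^2P(\rho F^L)$. Since $\bar GI_0\le1$, this gives the bound on $W^*$. $\square$

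## 4 The Variance Constrained Game

Let $V(\mu)=\operatorname{Var}(J)$. Suppose that a mass $\varepsilon$ of players of type $j$ switches from $\mu_j$ to a probability measure $\nu$. As $\varepsilon\to0$, the change in their mean cost tends to

$$\mathcal K_j(\nu)=\int J_j\,d(\nu-\mu_j).$$

Let $\mathcal L_j(\nu)$ be the derivative of $V$ with respect to $\varepsilon$ at $0$.

**Definition 1** ([9]). A profile $\mu$ is a GNE for the bound $C\ge0$ if either

(i) $V(\mu)<C$ and $\mu$ is a Nash equilibrium, or

(ii) $V(\mu)=C$ and $\mathcal K_j(\nu)<0$ implies $\mathcal L_j(\nu)>0$, for all $j$ and $\nu$.

In particular, a Nash equilibrium $\mu$ is a GNE for $C=V(\mu)$.

Let $D=G_juP'(uF)$ be the derivative of a player's cost with respect to $F$, and put

$$\kappa=\operatorname{Cov}(J,D),\qquad \gamma=-s\operatorname{Cov}(J,u).$$

A deviation changes the cost of every player by $D\,dF-su\,d\bar u$. Differentiating $V=\mathbb E[J^2]-W^2$ therefore gives

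$$\tfrac12\mathcal L_j(\nu)=\int\Big[\tfrac12(J_j(u)-W)^2+\kappa\eta(u)+\gamma u\Big]\,d(\nu-\mu_j).\tag{5}$$

The term $\kappa\eta$ acts as a tax on transmission if $\kappa>0$, and as a subsidy if $\kappa<0$. The next lemma is a multiplier condition of the kind used for shared constraints since Rosen [16].

**Lemma 2.** *A profile $\mu$ is a GNE for $C=V(\mu)$ in each of the following cases.*

*(a) $V(\mu)=0$.*

*(b) For each $j$, either $\mu_j$ is supported on best responses, or there is $m_j<W$ such that $\mu_j$ is supported on minimizers of*

$$\tfrac12(J_j(u)-m_j)^2+\kappa\eta(u)+\gamma u.\tag{6}$$

*Proof:* In case (a) we have $\kappa=\gamma=0$ and $J=W$ almost surely. Then (5) and Jensen's inequality give $\mathcal L_j(\nu)\ge\mathcal K_j(\nu)^2$.

In case (b), a type that best responds has $\mathcal K_j\ge0$. For any other type, (5) and (6) give $(W-m_j)\mathcal K_j+\frac12\mathcal L_j\ge0$. $\square$

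By Lemma 1(ii), no profile gives a player of type $j$ a cost below $G_jP(\rho F^L)$. Our first main result compares all the types with these lower bounds at once.

**Theorem 1.** *For every instance of the model, there are a bound $C$ and a GNE $\mu$ for $C$ such that, for every $j$ and every $u$ in the support of $\mu_j$,*

$$J_j(u,\mu)\le G_jP(\rho F^L)+1+8\,G_j/\bar G.$$

*In particular, $W(\mu)\le W^*+9$.*

*Proof:* See Appendix B. $\square$

An additive guarantee says little when $W^*$ is small. In that case we use a different equilibrium, built on a floor for the costs. Players whose cost would fall below the floor reduce their activity, and the others best respond. The floor is raised until Lemma 1(iii) applies.

**Theorem 2.** *Let $\delta=\min(\rho,1-\rho)$.*

*(i) If $W^*<\delta/6$ and $F^*\le1$, there are a bound $C$ and a GNE $\mu$ for $C$ with $W(\mu)\le3W^*$ and $z_\mu(t)\le z_{\mu^*}(t)$ for all $t$.*

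*(ii) For every instance of the model, there are a bound $C$ and a GNE $\mu$ for $C$ with*

$$W(\mu)\le\Big(1+\frac{54}{\delta}\Big)W^*.$$

*Proof:* See Appendix C. $\square$

Both theorems select an equilibrium. If the vulnerabilities are dispersed, choosing the bound is enough for a weaker guarantee.

**Corollary 1.** *Let $\Gamma=(\sum_jn_jG_j^2)^{1/2}$, and assume that $\Gamma\ge2\bar G/\rho$. For the bound $C$ of Theorem 1, every profile $\mu'$ with $V(\mu')\le C$, and hence every GNE, satisfies*

$$W(\mu')\le \frac{2}{\rho^2}(W^*+9)+2.$$

*Proof:* In any profile, the infection cost $H=GP(uF)$ lies between $\rho GP(F)$ and $GP(F)$. Its standard deviation is therefore at most $\Gamma P(F)$, and at least

$$(\mathbb E[H^2])^{1/2}-\mathbb E[H]\ge(\rho\Gamma-\bar G)P(F)\ge\tfrac12\rho\Gamma P(F).$$

The remaining cost $J-H$ lies in $[0,1]$, so its standard deviation is at most $1/2$.

Let $\mu$ be the GNE of Theorem 1, for which the construction gives $C=V(\mu)$. From $V(\mu')\le V(\mu)$ we obtain

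$$\tfrac12\rho\Gamma P(F(\mu'))\le\Gamma P(F(\mu))+1.$$

Multiply by $2\bar G/(\rho\Gamma)\le1$. Then use $\rho\bar GP(F(\mu))\le W(\mu)$ and $W(\mu')\le\bar GP(F(\mu'))+1$. $\square$

The instances of Proposition 1 meet this assumption if $n_2<\rho^2/4$ and $\Lambda$ is large. In them, the cost of every Nash equilibrium diverges, while the cost of every GNE for the chosen bound stays bounded.

**Corollary 2.** *If $\bar G$ exceeds a threshold depending only on $\rho,r,\alpha,I_0,T$, then the lockdown is socially optimal and is a GNE for $C=V(\mu^L)$.*

*Proof:* By (3) and Lemma 1(ii), $W(\mu)-W(\mu^L)\ge(c\bar G-2)(\bar u-\rho)$. So $\mu^L$ is optimal when $\bar G\ge2/c$.

At $\mu^L$ we have $\kappa\ge0$, $\gamma=0$ and $\hat G\le(1-\rho)/(P(F^L)-P(\rho F^L))$. Suppose that $\bar G$ exceeds the last number. Then the types with $G_j\ge\bar G$ best respond, and the others satisfy Lemma 2(b) with $m_j=J_j(\rho)<W$. $\square$

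## 5 Limits of Equity Constraints

In the computations of [9], the constraint always helped the vulnerable players and reduced the epidemic. This does not hold in general, so the choice of $C$ matters.

**Proposition 2.** *Fix $\rho,s,r,\alpha,I_0,T$ and the masses of two types. There are $G_1<G_2$ for which $\mu^L$ is the only Nash equilibrium, $V(\mu^L)>0$, and the following holds. Every GNE for a bound $C<V(\mu^L)$ has $F>F^L$ and gives every player a higher cost than $\mu^L$ does. Such a GNE exists for $C=0$.*

*Proof:* Take $G_2>G_1>\max\{1/c,\ \max_\mu\hat G\}$. Then $\rho$ is always the unique best response, and $V(\mu^L)>0$. By Lemma 1(ii),

$$J_j(u,\mu)\ge J_j(\rho,\mu)\ge J_j(\rho,\mu^L)+(cG_j-1)(\bar u-\rho).$$

A profile with $V<V(\mu^L)$ has $\bar u>\rho$, which proves both comparisons.

Now let type 1 play $u$ and type 2 play $\rho$. The difference $J_2(\rho)-J_1(u)$ is positive at $u=\rho$. It is negative at $u=1$ if $G_2-G_1$ is small. Hence $V=0$ for some $u$, and Lemma 2(a) applies. $\square$

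Even the best bound may fail to restore efficiency.

**Proposition 3.** *Fix $s\in[0,1]$ and $\Lambda\ge4$. For every $\rho$ sufficiently close to $1$, there is a two-type instance with $T=\infty$ in which every GNE, for every bound, has $W\ge(\Lambda/5)W^*$.*

*Proof:* See Appendix D. $\square$

In these instances the two types are almost equally vulnerable. Extra activity by the more vulnerable type harms everyone almost equally and slightly narrows the gap between the types. The constraint therefore does not prevent it.

## 6 Conclusion

In the game studied here, a suitable bound on the variance of the costs sustains an equilibrium within an absolute additive constant of the social optimum. A suitable bound also sustains one within a factor that depends only on the range of the actions. Nash equilibria admit neither guarantee.

We have not optimized the constants, and we do not know whether the factor must also grow as $\rho\to0$. Our equilibria use multipliers that depend on the type, and we do not claim existence for a prescribed $C$. Other natural questions concern homophily, unequal removal rates, and time-dependent actions as in [17].

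## Appendix A: Proof of Lemma 1

We use the classical reduction of the SIR model to one equation. Let $h(u,z)=uP(uz)$. We have $S_u=(1-I_0)e^{-uz}$ and $I_u(t)=P(uz(t))-\alpha\int_0^tI_u$. Multiplying by $ru$ and averaging gives

$$\dot z=g_\mu(z):=r\,\mathbb E[h(u,z)]-\alpha z,\qquad z(0)=0.$$

The function $g_\mu$ is strictly concave, positive at $0$ and negative at $r/\alpha$. It has a unique positive zero $Z$, and $g_\mu'(Z)<0$. If $T=\infty$, then $F=Z$. Otherwise $F\in(0,Z)$ is determined by $\int_0^Fdz/g_\mu(z)=T$. Both $g_\mu$ and $g_\mu'$ depend continuously on $\mu$, uniformly on bounded intervals, so $F$ is continuous.

(i) Implicit differentiation gives

$$\eta(u)=r\,g_\mu(F)\int_0^F\frac{h(u,z)}{g_\mu(z)^2}\,dz\quad(T<\infty),\qquad \eta(u)=\frac{r\,h(u,F)}{|g_\mu'(F)|}\quad(T=\infty).\tag{7}$$

In both cases $\eta$ is positive and jointly continuous, and $\eta(u)/u$ is increasing.

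(ii) The function $\eta$ depends on $\mu$ only through the overall distribution of actions, and these distributions form a compact set. Hence $\eta(\rho)/\rho\ge c'$, for some $c'>0$ depending only on $\rho,r,\alpha,I_0,T$. Thus $\eta(u)-\eta(\rho)\ge c'(u-\rho)$. Integrating along the segment from $\mu^L$ to $\mu$ gives $F-F^L\ge c'(\bar u-\rho)$. Finally, $P'$ is bounded away from zero on $[0,r/\alpha]$.

(iii) By (1), $(2u-1)P(z)\le u^2P(z)\le h(u,z)\le uP(z)$. Therefore

$$\mathbb E_\mu[h]\le(1-x(\mu))P(z)\le(1-2x(\mu'))P(z)\le\mathbb E_{\mu'}[h].$$

So $g_\mu\le g_{\mu'}$, and the solutions are ordered in the same way. $\square$

## Appendix B: Proof of Theorem 1

Here and in Appendix C we use the following consequence of the Kakutani–Fan–Glicksberg theorem [18]. Consider a state with finitely many coordinates, each ranging over a compact interval or over the probability measures on $U$. Give each coordinate an objective that is affine in a trial value of that coordinate, and jointly continuous in the trial value and the state. Then there is a state at which every coordinate optimizes its objective. We call such a state a *fixed point*. We write $a_+=\max(a,0)$.

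**Step 1: the target.** Call $y>0$ *severe* if

$$\bar GP'(y)\ge1+2/y.$$

Let $y_L=\rho F^L$. Let $y_0$ be the smallest severe number in $[y_L,\infty)$, with $y_0=\infty$ and $P(\infty)=1$ if there is none. We claim that

$$\bar G\,(P(y_0)-P(y_L))\le8.\tag{8}$$

Assume that $y_0>y_L$, and put $A=\bar G(1-I_0)$. The left side of (8) equals $A(e^{-y_L}-e^{-y_0})$. Moreover, $Ae^{-y}\le1+2/y$ for all finite $y\in[y_L,y_0]$. There are three cases.

* If $y_L\ge3/4$, the left side is at most $Ae^{-y_L}\le11/3$.
* If $y_0\le3/4$, it is at most $(1+2/y_0)(e^{y_0}-1)\le(y_0+2)e^{y_0}<6$.
* Otherwise, it is at most $A\le\frac{11}3e^{3/4}<8$.

By (8), it suffices to find a GNE in which each player of type $j$ has cost at most $G_jP(y_0)+1$. If $y_0=\infty$, any Nash equilibrium has this property. So assume that $y_0<\infty$, and put $f=y_0/\rho\ge F^L$.

**Step 2: an auxiliary problem.** The state is $(\mu,\lambda)$ with $\lambda\in[0,1]$. We evaluate $J_j,W,D,\kappa,\gamma$ and $\hat G$ with $\varphi=\min(F(\mu),f)$ in place of $F$. The function $\eta$ remains that of Lemma 1. The measure $\mu_j$ minimizes the integral of

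$$(1-\lambda)J_j(u)+\lambda\Big[\tfrac12(J_j(u)-J_j(\rho))^2+\kappa_+\eta(u)+\gamma_+u\Big],\tag{9}$$

and $\lambda$ maximizes $\lambda(F(\mu)-f)$. Take a fixed point.

If $J_j(u)>J_j(\rho)$, then (9) is strictly larger at $u$ than at $\rho$. Hence

$$J_j(u)\le J_j(\rho)\le G_jP(y_0)+1\quad\text{on the support of }\mu_j.\tag{10}$$

In particular, the types with $G_j>\hat G$ play $\rho$.

If $\lambda=0$, then $F(\mu)\le f$. So $\mu$ is a Nash equilibrium of the original game, and we are done. Assume from now on that $\lambda>0$. Then $F(\mu)\ge f$ and $\varphi=f$.

**Step 3: the signs of $\kappa$ and $\gamma$.** Define $G_c$ and $d$ by

$$G_cP(y_0)+1-\rho\sigma=W,\qquad d=G_c\,\rho P'(y_0).$$

Since $W\ge\bar GP(y_0)+1-\sigma$, we have $G_c>\bar G-1/P(y_0)$. By (1) and the severity of $y_0$,

$$d>\rho\Big(\bar GP'(y_0)-\frac1{y_0}\Big)\ge\rho\Big(1+\frac1{y_0}\Big)=\frac{1+y_0}{f}.$$

Let $t=(1-\rho)f$. We have $t/(1-e^{-t})\le1+t\le1+f$, and the function $(1+y)e^{-y}$ is decreasing. Hence, for every $u\in U$,

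$$\hat G\,uP'(uf)=\frac{\sigma}{f}\,\frac{t}{1-e^{-t}}\,u\,e^{y_0-uf}\le\frac{(1+uf)\,e^{y_0-uf}}{f}\le\frac{1+y_0}{f}<d.\tag{11}$$

Taking $u=\rho$ shows that $\hat G<G_c$. The players now fall into two groups.

* If $G_j\le\hat G$, then $J\le J_j(\rho)<W$ by (10), and $D<d$ by (11).
* If $G_j>\hat G$, the player uses $\rho$. Both $J-W$ and $D-d$ are then positive multiples of $G_j-G_c$.

Consequently,

$$\kappa=\mathbb E[(J-W)(D-d)]\ge0,\qquad \gamma=-s\,\mathbb E[(J-W)(u-\rho)]\ge0.$$

Moreover, $\kappa>0$ if the first group is nonempty.

**Step 4: the equilibrium property.** Suppose that $F(\mu)>f$, so that $\lambda=1$. If the first group is nonempty, then $\kappa>0$ and $\rho$ is the only minimizer of (9). If it is empty, everyone plays $\rho$ by Step 2. In both cases $F(\mu)=F^L\le f$, a contradiction.

Thus $F(\mu)=f$, and all the auxiliary quantities are the true ones. The second group best responds. The first group minimizes (6) with

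$$m_j=J_j(\rho)-\frac{1-\lambda}{\lambda}<W.$$

By Lemma 2, $\mu$ is a GNE for $C=V(\mu)$. The cost bound follows from (8) and (10). Averaging it, and using $W^*\ge\bar GP(\rho F^L)$, gives $W\le W^*+9$. $\square$

## Appendix C: Proof of Theorem 2

### Part (i)

Let $H^*=\mathbb E_{\mu^*}[GP(uF^*)]$, so that $W^*=H^*+x^*+sx^*(1-x^*)$. Put $M=\delta/2$. Then $3W^*<M\le1/4$.

**Step 1: an auxiliary problem.** The state is $(\mu,m,\lambda_1,\dots,\lambda_N)$, with a floor $m\in[0,M]$ and weights $\lambda_j\in[0,1]$. We evaluate $J_j,W,D,\kappa$ and $\gamma$ with $\varphi=\min(F(\mu),F^*)$ in place of $F$, and with $\sigma=1-s\min(x,1/6)$.

Call type $j$ *low* if $J_j(1)\le m$. Since $\varphi\le1$ and $1-e^{-1}>5/8$, we have $P(\varphi)\ge\frac58(1-I_0)\varphi$. So a low type satisfies

$$G_j\varphi P'(u\varphi)\le\tfrac85G_jP(\varphi)\le\tfrac85\big(\tfrac14-(1-\sigma)\big)\le\tfrac25-(1-\sigma).$$

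Using $P''=-P'$, we obtain, for low types and all $u\in U$,

$$J_j'(u)\le-\tfrac35,\qquad -\tfrac25\le J_j''(u)\le0.\tag{12}$$

Every type has $J_j(\rho)>1-\rho>m$. Hence a low type has a unique $v_j\in U$ with $J_j(v_j)=m$. For the other types put $v_j=1$. Let $p_j=\max(-J_j'(v_j),3/5)$. Both $v_j$ and $p_j$ are continuous in the state, and $p_j=-J_j'(v_j)$ for low types. Define

$$\Psi_j(u)=\tfrac12(J_j(u)-m)^2+\gamma\Big(u+\frac{J_j(u)}{p_j}\Big).$$

The objectives are as follows:

* $\mu_j$ minimizes the integral of $(1-\lambda_j)J_j+\lambda_j(\Psi_j+\kappa_+\eta)$;
* $\lambda_j$ maximizes $\lambda_j(m-J_j(1))$;
* $m$ maximizes $m(2x^*-x)$.

Take a fixed point. The types that are not low have $\lambda_j=0$ and best respond.

**Step 2: the mean cost.** Let $B_j=\min_u[G_jP(u\varphi)+\sigma(1-u)]$. Since $\varphi\le F^*$ and $\sigma\le1$,

$$\sum_jn_jB_j\le H^*+x^*\le W^*.$$

The infection cost of a player of type $j$ is at most $B_j$. This is clear if she best responds. If her type is low, it follows from $G_jP(u\varphi)\le G_jP(\varphi)=B_j$.

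If $m>0$, then $x\le2x^*<1/6$. The function $x+sx(1-x)$ is increasing, so

$$W\le H^*+x^*+2x^*+2sx^*(1-x^*)\le3W^*.$$

If $m=0$, no type is low and everyone best responds. Then $\sigma x\le\sum_jn_jB_j$, so $x\le\frac65W^*<1/6$. Also $W=\sum_jn_jB_j+sx\le3W^*$.

In both cases $W\le3W^*<M$ and $x<1/6$. In particular, $\sigma$ has its true value.

**Step 3: the floor is respected.** Since $J\ge0$, we have $\gamma=s\operatorname{Cov}(J,1-u)\le W\le1/4$. For a low type, (12) and Taylor's theorem give

$$\omega(u):=J_j(u)-m+p_j(u-v_j)\in\big[-\tfrac15(u-v_j)^2,\ 0\big].$$

Hence, whatever the sign of $\gamma$,

$$\Psi_j(u)-\Psi_j(v_j)=\tfrac12(J_j(u)-m)^2+\frac{\gamma}{p_j}\,\omega(u)\ge\Big(\frac9{50}-\frac1{12}\Big)(u-v_j)^2.$$

If a low type has $\lambda_j<1$, then $J_j(1)=m$, and $v_j=1$ is also the unique minimizer of $J_j$. So, for every low type, $v_j$ is the unique minimizer of $(1-\lambda_j)J_j+\lambda_j\Psi_j$.

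Since $\eta$ is increasing, low types use only actions $u\le v_j$. If $\kappa\le0$, they use only $v_j$. The other types have cost $\min(J_j(\rho),J_j(1))>m$. Therefore $J\ge m$ almost surely.

It follows that $m\le W<M$, and the optimality of $m$ gives $x\ge2x^*$. By Lemma 1(iii), $z_\mu\le z_{\mu^*}$. In particular $\varphi=F\le1$, and all the auxiliary quantities are the true ones.

**Step 4: $\kappa\ge0$.** Suppose that $\kappa<0$. Then every low type has cost exactly $m$. Define $G_c$ and $d$ by

$$G_cP(F)+1-\sigma=W,\qquad d=G_cP'(F).$$

Consider a player with $G_j\le G_c$. She either has cost $m$, or best responds and has cost at most $J_j(1)$. In both cases $J\le W$. Also $D\le d$, because $uP'(uF)$ is increasing in $u$ when $F\le1$.

A player with $G_j>G_c$ has $J_j(1)>W\ge m$, so she best responds. If she plays $1$, then $J>W$ and $D>d$. If she plays $\rho$, then $J>1-\rho>W$ and $G_j\ge\hat G$. In that case, (4) and $\rho\sigma\ge\frac56\delta>W$ give

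$$D\ge\frac{\rho\sigma P'(\rho F)}{P(F)}\ge\frac{WP'(F)}{P(F)}\ge d.$$

Thus $\kappa=\mathbb E[(J-W)(D-d)]\ge0$, a contradiction.

**Step 5: the equilibrium property.** If $W=m$, then $V=0$ and Lemma 2(a) applies. Assume that $W>m$. The types with $\lambda_j=0$ best respond. By Step 4, the others minimize (6) with

$$m_j=m-\frac{\gamma}{p_j}-\frac{1-\lambda_j}{\lambda_j}.$$

Since $J\ge m$ and $u-\bar u\le x$,

$$-\gamma=s\,\mathbb E[(J-m)(u-\bar u)]\le x(W-m).$$

Hence $m_j\le m+\frac53\cdot\frac16(W-m)<W$, and Lemma 2(b) applies. $\square$

### Part (ii)

If $W^*\ge\delta/6$, Theorem 1 gives a GNE with $W\le W^*+9\le(1+54/\delta)W^*$. If $W^*<\delta/6$ and $F^*\le1$, part (i) applies.

It remains to treat $F^*>1$. Then $P(uF^*)\ge\frac58u$ by (1), so $\bar G\le8W^*/(5\rho)$. Under $\mu^*$, a player with $G_j\ge\rho$ has cost at least $\frac58\rho u+1-u\ge\frac58\rho$. Such players therefore have total mass at most $8W^*/(5\rho)$.

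Take any Nash equilibrium. By (4), all the other players use $u=1$, so $x\le8W^*/(5\rho)$. Each player has cost at most $J_j(1)\le G_j+x$. Hence

$$W\le\bar G+x\le\frac{16}{5\rho}\,W^*,$$

which is below the stated bound. $\square$

## Appendix D: Proof of Proposition 3

Let $\beta=1/\Lambda\le1/4$ and $\rho=1-\varepsilon$. Take $T=\infty$ and

$$n_1=n_2=\tfrac12,\qquad G_1=\Lambda,\qquad G_2=\Lambda+\frac{1-\beta}{2},\qquad I_0=\varepsilon^3,\qquad \frac r\alpha=\frac{1+\beta\varepsilon}{\rho^2}.$$

Write $u=\rho+\varepsilon\xi$ with $\xi\in[0,1]$. Let $\xi_j$ be the mean of $\xi$ for type $j$, and put $\bar\xi=(\xi_1+\xi_2)/2$ and $b=\beta+\xi_1+\xi_2$. The error terms below refer to $\varepsilon\to0$ with $\Lambda$ fixed. They are uniform over profiles and actions.

**The epidemic.** We have $(r/\alpha)\mathbb E[u^2]=1+b\varepsilon+O(\varepsilon^2)$. So, for bounded $\zeta$,

$$g_\mu(\varepsilon\zeta)/\alpha=\varepsilon^2\big(b\zeta-\tfrac12\zeta^2\big)+O(\varepsilon^3),\qquad g_\mu'(\varepsilon\zeta)/\alpha=\varepsilon(b-\zeta)+O(\varepsilon^2).$$

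Since $b\ge\beta$, it follows that $F=2b\varepsilon+O(\varepsilon^2)$ and $|g'_\mu(F)|/\alpha=b\varepsilon+O(\varepsilon^2)$. Also $\partial_uh(u,F)=4b\varepsilon+O(\varepsilon^2)$. By (7), $\eta'(u)=4+O(\varepsilon)$.

**The costs.** We have $D=G_j+O(\varepsilon)$ and

$$J_j=\varepsilon\big[2bG_j+1-\xi+s(1-\bar\xi)\big]+O(\varepsilon^2).\tag{13}$$

The mean cost of type 2 minus that of type 1 is $\varepsilon\Delta+O(\varepsilon^2)$, where $\Delta=(1-\beta)b-\xi_2+\xi_1$. Therefore

$$J_2-W=\varepsilon\big[\tfrac12\Delta-(\xi-\xi_2)\big]+O(\varepsilon^2),\qquad \kappa=\tfrac18\varepsilon\Delta(1-\beta)+O(\varepsilon^2),\qquad \gamma=O(\varepsilon^2).$$

**A profitable deviation that lowers the variance.** Suppose that $\xi_2\le1/2$. Then $\Delta\ge\beta(1-\beta-\xi_2)\ge\beta/4$. Put $t=\beta^2/8$, and let $\nu$ be the point mass at the action with $\xi=\xi_2+t$. Then $\mathcal K_2(\nu)=-\varepsilon t+O(\varepsilon^2)$.

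Apply (5), and discard the nonpositive contribution of the variance of $\xi$ within type 2. This gives

$$\mathcal L_2(\nu)\le\varepsilon^2\big[(\tfrac12\Delta-t)^2-\tfrac14\Delta^2+\Delta(1-\beta)t\big]+O(\varepsilon^3)=\varepsilon^2t\,(t-\beta\Delta)+O(\varepsilon^3).$$

Since $t-\beta\Delta\le-\beta^2/8$, both $\mathcal K_2(\nu)$ and $\mathcal L_2(\nu)$ are negative for small $\varepsilon$. Such a profile is not a GNE for any bound.

Hence every GNE has $b>1/2$, and (13) gives $W\ge\Lambda\varepsilon-O(\varepsilon^2)$. The lockdown has $b=\beta$, so $W^*\le(4+\beta/2)\varepsilon+O(\varepsilon^2)$. For small $\varepsilon$, the ratio is at least $\Lambda/5$. $\square$
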